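# On exact simulation of high noise Markov random fields beyond the percolation bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite-state Markov random field on a graph with $N$ vertices and degrees at most $d$. Suppose that the conditional distributions at each vertex have a common part of mass $\gamma$. Häggström and Nelander obtained exact samples in $O(N\log N)$ expected steps when $1-\gamma<1/(d+1)$. The later general criteria in terms of $d$ and $\gamma$ that we know of stop at the percolation bound $1/(d-1)$. We obtain exact samples in expected time $O(N)$ in two situations. On arbitrary graphs it suffices that $\binom d2(1-\gamma)^2<\gamma$, which allows $1-\gamma$ up to about $\sqrt2/d$. For every $c<e$ it suffices that $1-\gamma\le c/d$, provided that $d$ is large and any two vertices have at most a small fraction of $d$ common neighbours. The constant $e$ is then best possible, unless NP = RP. Hard constraints and many-body interactions are allowed. The algorithm is recursive and does not use coupling from the past. The constant in $O(N)$ depends on $d$, the noise level and the number of states.

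## 1. Introduction

Since Propp and Wilson [14] introduced **coupling from the past** (CFTP), it has been natural to ask which Markov random fields can be simulated exactly and quickly. One would like an answer that needs no monotonicity and can be read off from the single-site conditional distributions.

Häggström and Nelander [9, Theorem 7.1] gave such an answer. Let the graph have $N$ vertices and degrees at most $d$. Suppose that, with probability $\gamma$, the Gibbs sampler can update a vertex without looking at its neighbours. They showed that CFTP then takes $O(N\log N)$ expected steps if $1-\gamma<1/(d+1)$.

Häggström and Steif [10], working on lattices, reached $1-\gamma<1/d$. In that range, the local methods of Anand and Jerrum [1] and of Feng *et al.* [7] give linear time. The disagreement percolation of van den Berg and Maes [2] gives decay of correlations when $1-\gamma$ is below the site percolation threshold, which is $1/(d-1)$ on the worst graphs of degree $d$. All these arguments treat each exceptional update as if it passed on a disagreement, and so they end at $1-\gamma\approx1/d$.

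More is known for special interactions. The hard-core model is tractable up to activity about $e/d$ (Weitz [16]), and the same constant appears for repulsive pair potentials in the continuum (Michelen and Perkins [13]). Davies and Tan [6] and Liu *et al.* [12] recently gave linear-time exact samplers throughout Weitz's range. These results use recursions that depend on the form of the interaction.

The paper [12] also treats strictly positive pair interactions under an assumption known as **coupling independence** [4]. That assumption concerns the whole field and has to be verified separately. We know of no earlier way to deduce it from $d$ and $\gamma$ alone beyond the percolation bound.

Here we show that the percolation bound can be passed with no assumption on the form of the interaction. For fixed parameters and a fixed finite state space, exact simulation takes expected time $O(N)$ in each of the following cases.

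(i) The graph is arbitrary and $\binom d2(1-\gamma)^2<\gamma$. This goes strictly beyond $1/(d-1)$ for all $d\ge5$, by a factor tending to $\sqrt2$.

(ii) We have $1-\gamma\le c/d$ with $c<e$, any two vertices have at most $\eta d$ common neighbours, and $d\ge1/\eta$. Here $\eta>0$ depends only on $c$.

Case (ii) includes graphs without 4-cycles and subgraphs of $\mathbb Z^n$, once the degree bound is large. The hard-core model shows that $e$ cannot be increased there, unless NP = RP. On such graphs it is therefore asymptotically the worst of all fields with a given $\gamma$.

The new part of the work is the proof of coupling independence in cases (i) and (ii). The step from there to an algorithm follows ideas from [3], [6] and [12]. We carry it out in full because the general theorem of [12] excludes hard constraints and many-body interactions.

Section 2 fixes notation and Section 3 describes the algorithm. Cases (i) and (ii) are treated in Sections 4 and 5. Section 6 shows that the constant $e$ is sharp, and Section 7 lists what remains open.

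## 2. Markov random fields with high noise

Let $G$ be a finite graph with vertex set $V$, where $|V|=N$ and all degrees are at most $d$, $d\ge2$. Let $S$ be a finite set. An $S^V$-valued random element $X$ is a **Markov random field** on $G$ if, for each $D\subseteq V$, the restrictions $X_D$ and $X_{V\setminus D}$ are conditionally independent given the values on the outer boundary of $D$.

**Definition 2.1.** *For $0<\gamma\le1$, the field is **$\gamma$-noisy** if for each $v\in V$ there is a measure $Q_v$ on $S$ of total mass $\gamma$ such that*
$$P(X_v=s\mid X_{V\setminus\{v\}}=\xi)\ge Q_v(s)$$
*for all $s\in S$ and all $\xi$ of positive probability.*

In the language of [9], the field admits a multigamma coupler with parameter $\gamma$. Throughout, we write $p=1-\gamma$.

**Example 2.1: Lattice gases.** The hard-core model with activity $\lambda$ gives each independent set $I$ probability proportional to $\lambda^{|I|}$. It is $\gamma$-noisy whenever $\gamma\le1/(1+\lambda)$, with $Q_v$ concentrated on the vacant state. The same holds for any Markovian gas in which the conditional odds of a vertex being occupied never exceed $\lambda$. The gas may have several particle types, which may attract or repel each other.

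A **pinning** $\tau$ is an assignment of values to some of the vertices that has positive probability. The other vertices are **free**. We write $P^\tau$ and $E^\tau$ for conditioning on $\tau$. When a free vertex $v$ is understood, $\tau s$ denotes $\tau$ extended by $X_v=s$.

Let $\mu=\mu^{\tau,v}$ be the law of $X_v$ under $P^\tau$. By averaging, $\mu\ge Q_v$. Any two conditional laws $\mu,\mu'$ at the same vertex therefore satisfy
$$|\mu(g)-\mu'(g)|\le p\operatorname{osc}g. \tag{2.1}$$
Here $\mu(g)$ is the integral of $g$, and $\operatorname{osc}g$ is its maximum minus its minimum over the supports concerned.

For $f:S^V\to\mathbb R$, the **effect** of $v$ on $f$ is the function
$$h(s)=h^{\tau,v}(s)=E^{\tau s}f-E^\tau f$$
on the support of $\mu$. Note that $\mu(h)=0$. Lipschitz constants always refer to the Hamming distance.

**Definition 2.2.** *The field is **coupling independent** with constant $K$ if $\operatorname{osc}h^{\tau,v}\le K$ for all pinnings $\tau$, all free $v$ and all 1-Lipschitz $f$.*

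By Kantorovich duality, this means that $P^{\tau s}$ and $P^{\tau s'}$ can always be coupled with at most $K$ expected disagreements. We call the least expected number of disagreements between two laws their *transport distance*.

## 3. The algorithm

The algorithm may read the neighbours of a vertex $v$, its pinned value, the measure $Q_v$, and the law of $X_v$ given any possible configuration of its neighbours. Each such access, arithmetic operation, comparison or uniform random number costs one unit.

**Theorem 3.1.** *Let $X$ be a $\gamma$-noisy Markov random field that is coupling independent with a given constant $K\ge1$. For any pinning $\tau$ and free vertex $v$, an exact sample from $\mu^{\tau,v}$ can be drawn in expected time at most $C=C(d,|S|,\gamma,K)$. Hence an exact sample of $X$ can be drawn in expected time $O(N)$.*

The second assertion follows from the first by sampling and pinning the vertices one at a time.

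### 3.1. Local approximations

For each $v$, choose a value $o=o_v$ with $Q_v(o)\ge\kappa:=\gamma/|S|$. This value is *safe*: a pinning remains a pinning if one of its values is replaced by $o$, or if it is extended by $o$.

If the outer boundary of a set $D$ of free vertices is pinned, then the law of $X_D$ can be computed in a time depending only on $|D|$, $d$ and $|S|$. Indeed, go from the all-$o$ configuration to a given one by changing one coordinate at a time, and multiply the single-site conditional ratios. If a ratio vanishes, then by safety the given configuration is impossible.

The next lemma adapts arguments of Chen *et al.* [3]. For $s$ in the support of $\mu^{\tau,v}$, put
$$R(\tau,v,s)=\mu^{\tau,v}(s)/\mu^{\tau,v}(o).$$
Let $\Delta_\ell$ be the maximum, over $\tau,v,s$, of the transport distance between $P^{\tau s}$ and $P^{\tau o}$ restricted to the vertices at distance at least $\ell$ from $v$.

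**Lemma 3.2.** *(a) With $m=\lceil4K\rceil$, we have $\Delta_\ell\le K2^{-\lfloor(\ell-1)/m\rfloor}$ for $\ell\ge1$.*

*(b) Let $\hat\tau$ extend $\tau$ by the value $o$ on at most $n$ vertices, all at distance at least $\ell\ge1$ from $v$, where $n\ge1$. Then*
$$|\log R(\hat\tau,v,s)-\log R(\tau,v,s)|\le\Delta_\ell(1+\log n)/\kappa .$$

**Proof.** (a) Couple $P^{\tau s}$ and $P^{\tau o}$ optimally. Some sphere about $v$, of radius $j\in\{1,\dots,m\}$, carries at most $1/4$ expected disagreements. Let $\sigma,\sigma'$ be the coupled values on its free vertices. By the Markov property, the respective conditional laws beyond the sphere are those given $(\tau,\sigma)$ and $(\tau,\sigma')$.

Go from $\sigma$ to $\sigma'$ by first resetting the disagreeing coordinates to $o$, and then giving them their new values. This takes two steps per disagreement and passes only through pinnings. On the vertices at distance at least $\ell+m$ from $v$, each step costs at most $\Delta_\ell$ in transport distance. Averaging gives $\Delta_{\ell+m}\le\Delta_\ell/2$. Since also $\Delta_\ell\le K$, the claim follows.

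(b) By Bayes' formula, pinning $u$ to $o$ multiplies $R$ by $P^{\tau s}(X_u=o)/P^{\tau o}(X_u=o)$. Both probabilities are at least $\kappa$. When $j$ vertices remain to be pinned, the absolute differences of these probabilities sum to at most $\Delta_\ell$. One of the vertices therefore changes $\log R$ by at most $\Delta_\ell/(j\kappa)$. Pin it, repeat, and sum over $j$. ∎

Fix $\ell\ge2$ with $\Delta_\ell\le1/16$, and put $n_0=d^\ell$ and $\varepsilon=1/(100n_0)$. Then fix $L>\ell$ with
$$\Delta_{L-\ell}(1+L\log d)/\kappa\le\varepsilon/10. \tag{3.1}$$
By Lemma 3.2(a), these choices can be made from $d,\kappa,K$ alone.

### 3.2. Recursive correction

We remove the approximation error with random signs drawn from a power series, a device used for two-spin systems by Davies and Tan [6].

**Proof of Theorem 3.1.** We construct a procedure $\mathrm{Sign}(\tau,v,s,\tilde R)$. With $R=R(\tau,v,s)$, its input must satisfy $|\log(R/\tilde R)|\le\varepsilon/10$. Its output is $\pm1$, with mean $(R/\tilde R-1)/\varepsilon$.

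Let $\hat\tau$ extend $\tau$ by $o$ on the free vertices at distance $L$ from $v$, and put $\hat R=R(\hat\tau,v,s)$. Let $\Sigma$ be the set of free vertices at distance $\ell$ from $v$. Let $P_s$ and $P_o$ be the laws of $X_\Sigma$ given $\hat\tau s$ and $\hat\tau o$. All of these can be computed in bounded time.

By safety, the support $\Omega$ of $P_o$ contains that of $P_s$ and is closed under resetting coordinates to $o$. It is also the support of $X_\Sigma$ given $\tau o$. Define $F$ on $\Omega$ by
$$F(\sigma)\propto P^{\tau o}(X_\Sigma=\sigma)/P_o(\sigma),\qquad F(o,\dots,o)=1 .$$
Given $X_\Sigma=\sigma$, the odds of $s$ against $o$ at $v$ are the same under $\tau$ and $\hat\tau$, namely $\hat RP_s(\sigma)/P_o(\sigma)$. Averaging them under $P^{\tau o}$ gives
$$R=\hat R\,P_s(F)/P_o(F). \tag{3.2}$$

An *arc* is a pair $a=(\sigma,u)$ with $\sigma\in\Omega$, $u\in\Sigma$ and $\sigma_u\ne o$. Its endpoints are $a^+=\sigma$ and the configuration $a^-$ obtained by resetting $u$. Let $\tau_a$ extend $\tau o$ by $\sigma$ on $\Sigma\setminus\{u\}$, and put
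$$R_a=R(\tau_a,u,\sigma_u),\qquad \tilde R_a=\frac{P_o(a^+)}{P_o(a^-)},\qquad x_a=\frac{R_a/\tilde R_a-1}{\varepsilon}.$$
By Lemma 3.2(b) and (3.1), $(\tau_a,u,\sigma_u,\tilde R_a)$ is a valid input to Sign. In particular $|x_a|\le1$. Also $F(a^+)=(1+\varepsilon x_a)F(a^-)$. Ordering $\Sigma$, we can thus write each $F(\sigma)$ as a fixed product of at most $n_0$ factors $1+\varepsilon x_a$.

Compute an optimal coupling of $P_s$ and $P_o$; this is a linear program of bounded size. Route each coupled pair along arcs, as in the proof of Lemma 3.2(a). This gives numbers $w_a$, not depending on $F$, with
$$\sum_a|w_a|\le2\Delta_\ell\le\tfrac18,\qquad P_s(F)-P_o(F)=\sum_aw_a\bigl(F(a^+)-F(a^-)\bigr).$$
Now (3.2) becomes
$$\frac{R/\tilde R-1}{\varepsilon}=\frac{\hat R/\tilde R-1}{\varepsilon}+\frac{\hat R}{\tilde R}\sum_a\frac{w_a\,x_a\,F(a^-)}{P_o(F)}. \tag{3.3}$$

Expand the right-hand side as a power series in the $x_a$, using $1/P_o(F)=\sum_{j\ge0}(1-P_o(F))^j$. Let $c_n$ be the sum of the absolute values of the coefficients of degree $n$. Since $|\log(\hat R/\tilde R)|\le\varepsilon/5$, we have $c_0\le1/4$, and
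$$\sum_{n\ge1}2^nc_n\le1.01\cdot\frac28\cdot\frac{(1+2\varepsilon)^{n_0}}{2-(1+2\varepsilon)^{n_0}}<\frac12. \tag{3.4}$$
Thus $c_n\le2^{-n-1}$ for all $n\ge0$. The procedure is as follows.

1. Draw $n\ge0$ with probability $2^{-n-1}$, and compute the coefficients of degree $n$.
2. Select each monomial of degree $n$ with probability $2^{n+1}$ times the absolute value of its coefficient. With the remaining probability, return a fair sign.
3. For each factor $x_a$ of the selected monomial, counted with multiplicity, make an independent call to $\mathrm{Sign}(\tau_a,u,\sigma_u,\tilde R_a)$. Return the product of the answers and the sign of the coefficient.

Recursive calls have fewer free vertices. By induction and (3.3), the procedure terminates almost surely and has the required mean.

The number of arcs is bounded, so the work within one call is polynomial in $n$ and has bounded expectation. Pins are stored in an array, and temporary changes are undone on return. By (3.4), a call makes on average $\sum nc_n\le1/4$ direct recursive calls. The total expected cost is therefore bounded.

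Finally, propose $s$ from $\mu^{\hat\tau,v}$, which has the same support as $\mu^{\tau,v}$. Let $\zeta=\mathrm{Sign}(\tau,v,s,\hat R)$, and accept with probability $(1+\varepsilon\zeta)/2$. Given $s$, the chance of acceptance is $R/(2\hat R)\ge2/5$. The first accepted proposal has law $\mu^{\tau,v}$. ∎

## 4. Running time on general graphs

It remains to establish coupling independence. Like the recursive couplings of Goldberg *et al.* [8], our argument reveals the neighbours of a vertex one at a time. The difference is that we keep track of the distribution of the effect as well as its maximum.

Fix $f$, a pinning $\tau$ and a free vertex $v$. Let $J$ be the set of free neighbours of $v$, and let $\tilde f=E[f\mid X_{V\setminus\{v\}}]$. Split the effect as $h=\delta+k$, where
$$\delta(s)=E^{\tau s}[f-\tilde f]$$
is the **direct** part and $k$ is the **transmitted** part. Both have $\mu$-mean zero. Under $P^\tau$, the variables $X_v$ and $X_{V\setminus\{v\}}$ are conditionally independent given $X_J$. Hence
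$$k(s)=E^{\tau s}M,\qquad\text{where } M=E^\tau[f\mid X_J]-E^\tau f. \tag{4.1}$$

We use the noise twice. The noise at $v$ bounds the average size of $k$, and the noise at the neighbours bounds its maximum.

**Lemma 4.1.** *Let $M$ be a function of $X_J$ and of auxiliary randomness independent of $X$, with $E^\tau M=0$. Then $m(s)=E^{\tau s}M$ satisfies*
$$\mu(m^+)\le p\,E^\tau M^+\le\tfrac p2\,(E^\tau M^2)^{1/2}.$$

**Proof.** Let $B=\{m>0\}$. The variable $\rho=P^\tau(X_v\in B\mid X_J)-Q_v(B)$ lies in $[0,p]$, and $\mu(m^+)=E^\tau[\rho M]$. For the second inequality, use $E^\tau M^+=\frac12E^\tau|M|$. ∎

**Lemma 4.2.** *Let $y=(y_u)_{u\in J}$ have independent coordinates with laws $Q_u/\gamma$. For $s,s'$ in the support of $\mu$,*
$$\Bigl|h(s)-h(s')-E_y\bigl[E^{\tau sy}f-E^{\tau s'y}f\bigr]\Bigr|\le\frac2\gamma\sum_{u\in J}\max_\sigma|Q_u(h^{\sigma,u})|,$$
*where $\sigma$ ranges over the pinnings that extend $\tau$, pin $v$ and leave $u$ free. Moreover, $X_{V\setminus\{v\}}$ has the same law under $\tau sy$ as under $\tau s'y$.*

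**Proof.** Starting from $\tau s$, pin the vertices $u\in J$ to $y_u$ one at a time. Each step yields a pinning, because every conditional law at $u$ dominates $Q_u$. If the current pinning is $\sigma$, the step changes the conditional mean of $f$ by $h^{\sigma,u}(y_u)$, whose average is $Q_u(h^{\sigma,u})/\gamma$. Sum these changes, do the same from $\tau s'$, and subtract. The last assertion is the Markov property at $v$. ∎

**Theorem 4.3.** *Let $X$ be a $\gamma$-noisy Markov random field on a graph with degrees at most $d$, and suppose that*
$$\binom d2(1-\gamma)^2<\gamma. \tag{4.2}$$
*Then $X$ is coupling independent with constant*
$$K=\frac{2d}{\gamma(1-\theta)},\qquad\text{where }\theta=(1-\gamma)\sqrt{\binom d2\Big/\gamma}\,.$$
*Consequently $X$ can be simulated exactly in expected time at most $C(d,|S|,\gamma)N$.*

**Proof.** Fix a 1-Lipschitz function $f$. Call a pair $(\tau,v)$ *inner* if $v$ is free and has at most $d-1$ free neighbours. Let $a$ be the maximum of $\mu(h^+)$ over the finitely many inner pairs, and put $x=a+\frac12$.

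Since $Q_u\le\mu^{\sigma,u}$ and effects have mean zero, $|Q_u(h^{\sigma,u})|\le a$ for every inner pair $(\sigma,u)$. All the pairs on the right-hand side of Lemma 4.2 are inner. Hence, for any pair $(\tau,v)$,
$$\operatorname{osc}h\le1+2|J|a/\gamma. \tag{4.3}$$
For an inner pair this is at most $2(d-1)x/\gamma$. As $\mu(h^+)=\mu(h^-)$, we get
$$\mu(h^2)\le\mu(h^+)\operatorname{osc}h\le2(d-1)x^2/\gamma. \tag{4.4}$$

Now let $(\tau,v)$ be inner. Reveal $X_v$ first, and then the vertices of $J$. This writes $E^\tau[f\mid X_v,X_J]-E^\tau f$ as a sum of at most $d$ martingale differences, each of which is the effect at an inner pair. The variable $M$ in (4.1) is a conditional expectation of this sum, so (4.4) gives
$$E^\tau M^2\le2d(d-1)x^2/\gamma .$$
By Lemma 4.1, $\mu(k^+)\le\theta x$. Also $|\delta|\le1$ and $\mu(\delta)=0$, so $\mu(\delta^+)\le\frac12$.

Maximizing over inner pairs gives $a\le\frac12+\theta x$. Since $\theta<1$, this means $x\le1/(1-\theta)$. Insert this in (4.3) and apply Theorem 3.1. ∎

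For $d=10$, the condition of [9] allows $1-\gamma$ up to about $0.091$, the percolation bound is about $0.111$, and (4.2) allows $0.138$. Condition (4.2) is weaker than that of [9] for every $d\ge2$. It coincides with the percolation bound at $d=4$, and is more restrictive than that bound for smaller $d$.

## 5. Graphs with few common neighbours

**Theorem 5.1.** *For every $0<c<e$ there are $\eta>0$ and $K_0<\infty$, depending only on $c$, such that the following holds. Let $d\ge1/\eta$. Let $G$ have degrees at most $d$, and let any two distinct vertices have at most $\eta d$ common neighbours. Then every $\gamma$-noisy Markov random field on $G$ with*
$$1-\gamma\le c/d$$
*is coupling independent with constant $K_0\sqrt d$. Consequently it can be simulated exactly in expected time at most $C(c,d,|S|)N$.*

The idea is that, on these graphs, high noise forces the interaction to be essentially repulsive. If a value at $v$ made rare events at many neighbours more likely, then observing several of those events would raise the probability of that value by more than the noise permits. Lemma 5.3 makes this precise. For repulsion, the worst case is the event that no rare event occurs, and this produces the factor $1/e$.

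### 5.1. The induction hypothesis

We choose $\alpha>0$ small in terms of $c$, and then $\eta$ small in terms of $\alpha$. Each inequality below holds once these choices are small enough, uniformly in $G$, $S$ and the field. Note that $p\le3/d\le3\eta$. Put $\Lambda=\alpha/\sqrt\eta$.

Call $f$ **tame** for $\tau$ if
$$f(x)=f_0(x)+\sum_{u\in U}\varphi_u(x_u),$$
where

- $f_0$ is $(\alpha/\sqrt d)$-Lipschitz;
- $|\varphi_u|\le\Lambda$ and $Q_u(|\varphi_u|)\le\Lambda/d$ for all $u\in U$;
- no vertex that is free in $\tau$ has more than $\eta d$ neighbours in $U$.

We set $\varphi_u=0$ for $u\notin U$. Tameness is preserved when $f$ is replaced by $-f$ and when $\tau$ is extended.

Under any conditional law at $u$, the mean of $|\varphi_u|$ is at most $4\Lambda/d\le4\alpha/\sqrt d$. So every direct part $\delta_u$ of a tame function at $u$ satisfies
$$|\delta_u-\varphi_u|\le5\alpha/\sqrt d. \tag{5.1}$$
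Thus $\delta_u$ has oscillation at most $10\alpha/\sqrt d+2\Lambda\mathbf 1_U(u)$. Its $L^2$-norm under the corresponding law $\mu_u$ is at most $(5\alpha+2\Lambda\mathbf 1_U(u))/\sqrt d$. Summing over the free neighbours of a vertex that is free in $\tau$, we get
$$p\sum_{u\in J}\operatorname{osc}\delta_u\le36\alpha\sqrt\eta\le\alpha,\qquad\sum_{u\in J}\mu_u(\delta_u^2)\le(7\alpha)^2. \tag{5.2}$$
These bounds hold even if each term is computed under a different extension of $\tau$.

**Proposition 5.2.** *Under the assumptions of Theorem 5.1, let $f$ be tame for $\tau$ and let $v$ be free. Then the transmitted part $k$ satisfies*

*(a) $\operatorname{osc}k\le3$, and hence $|k|\le3$;*

*(b) $\mu(|k|)\le40/d$;*

*(c) $\mu\bigl((k-1-9\alpha)^+\bigr)\le\alpha/d$;*

*(d) $\mu\bigl((k-\alpha)^+\bigr)\le1/d$.*

Theorem 5.1 follows from this. If $f$ is 1-Lipschitz, then $\alpha f/\sqrt d$ is tame for every pinning, with $U=\emptyset$. By (a), its effects have oscillation at most $3+2\alpha\le4$. We may therefore take $K_0=4/\alpha$ and apply Theorem 3.1.

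### 5.2. Rare events are not encouraged

Put $\xi=\alpha^2/10$ and $\beta=\xi^2$.

**Lemma 5.3.** *Let $v$ be free in a pinning $\sigma$, with set of free neighbours $J$. Assume that Proposition 5.2(a) holds for all pinnings that extend $\sigma$ and pin $v$. For $u\in J$, let $\psi_u:S\to[0,3]$ satisfy $E^\sigma\psi_u(X_u)\le1/d$. Put*
$$Z=\sum_{u\in J}\psi_u(X_u),\qquad \bar A=E^\sigma Z,\qquad A(s)=E^{\sigma s}Z.$$
*Then the set $B=\{s:A(s)>\bar A+\beta\}$ satisfies $\mu^{\sigma,v}(B)\le\beta/d$.*

**Proof.** Write $\mu=\mu^{\sigma,v}$. We have $\bar A\le1$. By (2.1), every conditional mean of $\psi_u$ at a free $u$ is at most $10/d$, so $A(s)\le10$. Choose an integer $t$, depending only on $\beta$, with $(1+\beta)^{-t}<\beta/6$.

Let $I\subseteq J$ have fewer than $t$ elements. Consider the function
$$\frac\Lambda3\sum_{u\in J\setminus I}\psi_u(x_u).$$
It is tame for every pinning that pins $v$, because any other vertex has at most $\eta d$ neighbours in $J$. This is our only use of the assumption on common neighbours.

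The direct part of this function vanishes at each vertex of $I$. By (a), pinning such a vertex changes its conditional mean by at most 3. Starting from $\sigma s$ and pinning the vertices of $I$ in turn, we obtain
$$\Bigl|E^{\sigma s}\Bigl[\sum_{u\in J\setminus I}\psi_u(X_u)\Bigm|X_I\Bigr]-A(s)\Bigr|\le\omega:=t\Bigl(\frac9\Lambda+10\eta\Bigr). \tag{5.3}$$
Since $\omega\to0$ as $\eta\to0$, we may assume that $\omega<\beta$.

Let $Z_j$ be the sum of $\psi_{u_1}(X_{u_1})\cdots\psi_{u_j}(X_{u_j})$ over all ordered $j$-tuples of distinct vertices of $J$. Induction on $j$, using (5.3), gives
$$\bigl((A(s)-\omega)^+\bigr)^t\le E^{\sigma s}Z_t\le(A(s)+\omega)^t. \tag{5.4}$$
Lemma 4.1 gives $\mu((A-\bar A)^+)\le pE^\sigma(Z-\bar A)^+\le p$. Averaging the upper bound in (5.4) and using the mean value theorem, we find
$$E^\sigma Z_t\le(\bar A+\omega)^t+t\,11^{t-1}p .$$

On the other hand, $P^\sigma(X_v\in B\mid X_J)\le\mu(B)+p$ by (2.1). The lower bound in (5.4) therefore gives
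$$\mu(B)(\bar A+\beta-\omega)^t\le E^\sigma[\mathbf 1_B(X_v)Z_t]\le(\mu(B)+p)\,E^\sigma Z_t .$$
Hence $\mu(B)\le\vartheta\,(\mu(B)+p)$, where
$$\vartheta=\frac{(\bar A+\omega)^t+t\,11^{t-1}p}{(\bar A+\beta-\omega)^t}.$$
As $\eta\to0$, this tends to $(\bar A/(\bar A+\beta))^t\le(1+\beta)^{-t}$, uniformly in $\bar A\in[0,1]$. So $\vartheta\le\beta/6$ for small $\eta$, and then $\mu(B)\le2p\vartheta\le\beta/d$. ∎

### 5.3. Proof of Proposition 5.2

We use induction on the number of free vertices. Fix $\tau$, and assume (a)–(d) for all pinnings with fewer free vertices and all functions tame for them. By symmetry, (c) and (d) then also hold for $-k$. We prove the four statements for $\tau$ in order, each for all free vertices before going on to the next.

**Proof of (a).** Let $(\sigma,u)$ be one of the pairs in Lemma 4.2, with law $\mu_u$ and effect $h_u=\delta_u+k_u$. Then $Q_u(h_u)=-(\mu_u-Q_u)(h_u)$. The measure $\mu_u-Q_u$ has mass $p$ and is dominated by $\mu_u$. So hypothesis (d) gives
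$$|Q_u(h_u)|\le\alpha p+1/d+p\operatorname{osc}\delta_u .$$
By (5.2), the sum of these bounds over $u\in J$ is at most $1+4\alpha$.

The difference $E^{\tau sy}f-E^{\tau s'y}f$ is within $\alpha/\sqrt d$ of $\varphi_v(s)-\varphi_v(s')$. By (5.1), it is therefore within $11\alpha/\sqrt d\le\alpha$ of $\delta(s)-\delta(s')$. Lemma 4.2 now yields
$$\operatorname{osc}k\le\alpha+\frac2\gamma(1+4\alpha)\le3 .$$

**A martingale decomposition.** Reveal the vertices of $J$ in a uniformly random order $u_1,\dots,u_n$, independent of $X$. (Random orders are used in a similar way in [5] and [3].) The vertex $v$ stays free. Let $\tau_i$ extend $\tau$ by the values at $u_1,\dots,u_{i-1}$. Let $\mu_i$ and $h_i=\delta_i+k_i$ be the law and the effect at $(\tau_i,u_i)$, and let $\mu_i^s$ be the law of $X_{u_i}$ given $\tau_is$.

Suppose that each $g_i:S\to\mathbb R$ is determined by $\tau_i$ and $u_i$. Define
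$$M[g]=\sum_{i=1}^n\bigl(g_i(X_{u_i})-\mu_i(g_i)\bigr),\qquad m[g](s)=E^{\tau s}M[g]=E^{\tau s}\sum_{i=1}^n(\mu_i^s-\mu_i)(g_i).$$
Below, a symbol inside square brackets stands for such a sequence. By (4.1), the transmitted part at $v$ is $k=m[(k_i)]+m[(\delta_i)]$.

From (2.1), Lemma 4.1 and the orthogonality of martingale differences, we have
$$|m[g](s)|\le p\,E^{\tau s}\sum_i\operatorname{osc}g_i, \tag{5.5}$$
$$\mu(m[g]^+)\le p\,E^\tau M[g]^+\le\frac p2\Bigl(E^\tau\sum_i\mu_i(g_i^2)\Bigr)^{1/2}. \tag{5.6}$$
The induction hypothesis applies to $k_i$ for $i\ge2$. Since $\tau_1=\tau$, for $k_1$ we use only the statements already proved for $\tau$.

**Proof of (b).** By (a), $\mu_1(k_1^2)\le9$. For $i\ge2$, hypotheses (a) and (b) give $\mu_i(k_i^2)\le120/d$. By (5.6) and (5.2),
$$\mu(|k|)=2\mu(k^+)\le p\,(\sqrt{129}+7\alpha)\le40/d .$$

**Proof of (c).** For $i\ge2$, write $k_i=a_i-b_i+r_i$, where
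$$a_i=(k_i-\alpha)^+,\qquad b_i=(-k_i-\alpha)^+,\qquad|r_i|\le\alpha .$$
Put $a_1=b_1=0$ and $r_1=k_1$. Then
$$k=m[a]-m[b]+m[r]+m[(\delta_i)]. \tag{5.7}$$
Since $b_i\ge0$ and $\mu_i(b_i)\le1/d$, we have $-m[b]\le1$. By (5.5), $|m[r]|\le3p+2\alpha pd\le7\alpha$. By (5.5) and (5.2), $|m[(\delta_i)]|\le\alpha$.

To bound $m[a]$, apply Lemma 5.3 for each $i\ge2$, with $\sigma=\tau_i$ and $\psi_u=(k^{\tau_i,u}-\alpha)^+$, extended by zero off the support. Hypotheses (a) and (d) show that these functions are admissible. Denote the resulting objects by $\bar A_i$, $A_i(s)$ and $B_i$. The vertex $u_i$ is uniform among the $n_i=n-i+1$ remaining ones, so
$$m[a](s)=E^{\tau s}\sum_{i=2}^n\frac{A_i(s)-\bar A_i}{n_i}.$$

Each term is at most $3p$, by (2.1). The terms with $n_i\le\xi d$ therefore add up to at most $9\xi$. Any other term is at most $\beta/(\xi d)=\xi/d$, unless $s\in B_i$. As $10\xi=\alpha^2$, we get
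$$m[a]\le\alpha^2+\rho,\qquad\text{where }\rho(s)=3p\sum_{i=2}^nP^{\tau s}(s\in B_i). \tag{5.8}$$
By Lemma 5.3,
$$\mu(\rho)=3p\sum_{i=2}^nP^\tau(X_v\in B_i)\le3p\beta\le\alpha/d. \tag{5.9}$$
Altogether $k\le1+9\alpha+\rho$, which proves (c).

**Proof of (d).** Let $H=\{k>\alpha\}$, so that $\mu((k-\alpha)^+)\le\mu(\mathbf 1_Hk)$. We estimate the terms of (5.7) on $H$. By (b), $\mu(H)\le40/(\alpha d)$. Thus (5.8) and (5.9) give
$$\mu(\mathbf 1_Hm[a])\le41\alpha/d .$$

Split $b_i=b_i'+b_i''$, where $b_i'=\min(b_i,1)$. For $i\ge2$ we have $b_i''\le|k_i|\le3$ and $b_i''\le8\alpha+(-k_i-1-9\alpha)^+$. Hypotheses (b) and (c) then give
$$\mu_i\bigl((b_i'')^2\bigr)\le8\alpha\,\mu_i(|k_i|)+3\alpha/d\le323\alpha/d .$$
Also $\sum_i\mu_i(r_i^2)\le120/d+40\alpha\le41\alpha$, where for $i=1$ we used (a) and (b) for $\tau$. By (5.6) and (5.2), the terms $-m[b'']$, $m[r]$ and $m[(\delta_i)]$ together contribute at most
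$$\frac p2\bigl(\sqrt{323\alpha}+\sqrt{41\alpha}+7\alpha\bigr)\le\frac{48\sqrt\alpha}d .$$

The main term is $-m[b']$. Define
$$\zeta_i=\frac d{d+1}\Bigl(b_i'(X_{u_i})-\mu_i(b_i')+\frac1d\Bigr)\quad(i\le n),\qquad\zeta_i=\frac1{d+1}\quad(n<i\le d).$$
Since $0\le b_i'\le1$ and $\mu_i(b_i')\le1/d$, each $\zeta_i$ lies in $[0,1]$. Under $P^\tau$, its conditional mean given the past is $1/(d+1)$. Moreover,
$$-M[b']=1-\frac{d+1}d\sum_{i=1}^d\zeta_i\le1-\sum_{i=1}^d\zeta_i\le\prod_{i=1}^d(1-\zeta_i).$$
The product is nonnegative and has expectation $(d/(d+1))^d\le(1+\eta)/e$. By the first inequality of (5.6), the main term contributes at most $p(1+\eta)/e$.

Adding the contributions, we obtain
$$d\,\mu\bigl((k-\alpha)^+\bigr)\le\frac ce(1+\eta)+41\alpha+48\sqrt\alpha .$$
Because $c<e$, this is at most 1 for small $\alpha$ and $\eta$. The induction is complete. ∎

## 6. A counterexample beyond $e/d$

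Known results on the hard-core model show that Theorem 5.1 is sharp. For $d\ge3$, let
$$\lambda_c(d)=\frac{(d-1)^{d-1}}{(d-2)^d},\qquad p^*(d)=\frac{\lambda_c(d)}{1+\lambda_c(d)}=\frac{e+o(1)}d .$$

**Proposition 6.1.** *Let $d\ge3$ and $1-\gamma>p^*(d)$. Unless NP = RP, no randomized algorithm simulates all two-valued $\gamma$-noisy Markov random fields on graphs with degrees at most $d$ in expected polynomial time. This remains so if any two vertices are required to have at most two common neighbours.*

**Proof.** For rational $\lambda$ slightly above $\lambda_c(d)$, the hard-core model is $\gamma$-noisy. For all such $\lambda$ close enough to $\lambda_c(d)$, Sly [15, Theorem 1 and Section 2] gives a randomized reduction from MAX-CUT to approximate sampling of this model on certain graphs with degrees at most $d$. An exact sampler with expected polynomial running time becomes an approximate sampler when it is cut off. It only remains to count common neighbours in Sly's graphs.

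They consist of copies of a random gadget. Its core is a union of $d$ independent random matchings between two sets of $n+O(n^{1/4})$ vertices. On each side, disjoint trees of growing depth are attached by their leaves to $O(n^{1/4})$ prescribed vertices. Different copies are joined by a matching between the roots of these trees.

The expected number of copies of $K_{2,3}$ in the core is $O(n^5n^{-6})$. A 4-cycle that is not contained in a core requires two leaves with a common neighbour in the core, and the expected number of such pairs is $O(n^{1/2}n^{-1})$. So, with probability tending to one, the whole graph contains no $K_{2,3}$. ∎

Thus, assuming NP ≠ RP, the noise threshold for efficient exact simulation is $1-\gamma=(e+o(1))/d$ on the graphs in which two vertices have at most $\chi(d)$ common neighbours. This holds for any function with $2\le\chi(d)=o(d)$.

For the single-vertex conclusion of Theorem 3.1, no complexity assumption is needed. Take $\lambda>\lambda_c(d)$, and pin level $n$ of a large regular tree to be vacant. The law at the root has different limits along even and odd $n$ (Kelly [11]). An algorithm that explores the tree from the root with bounded expected cost reaches level $n$ with probability $O(1/n)$, so it cannot be exact for all $n$.

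## 7. Concluding remarks

On arbitrary graphs, and assuming NP ≠ RP, our results place the asymptotic threshold for $d(1-\gamma)$ between $\sqrt2$ and $e$. We have not determined it. It is natural to ask whether the answer is $e$ there too, but our proof of Lemma 5.3 needs the bound on common neighbours.

The gains in range and in dependence on $N$ come with large constants. The number $\eta$ in Theorem 5.1 is very small, and the algorithm of Section 3 enumerates configurations on large balls. Where the CFTP algorithm of [9] applies, it remains the practical choice. We do not know whether some coupling of the Gibbs sampler coalesces in $O(N\log N)$ steps throughout the ranges of Theorems 4.3 and 5.1.
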